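# The Price of the Horizon in Gradient-Based Co-Design: A Sharp Threshold and Tight Query Exponents

Claude

*Autonomous unpublished manuscript*

## Abstract

Co-design chooses the parameters of a system so that its optimal policy scores well under a separate design objective. The convergence guarantee for gradient-based co-design has constants that depend on the horizon $H$ in an unspecified way. We determine this dependence for discounted problems with fully actuated linear dynamics, exogenous Markov noise, and smooth one-step rewards, where the policy reward is strongly concave with condition number $L$. With matched objectives, $O(\epsilon^{-2})$ exact gradients find an $\epsilon$-stationary design at every horizon. With any fixed mismatch, there is a sharp threshold in $L$. Above it, the worst-case smoothness constant of the design objective is $\Theta(r^H)$ for an explicit $r>1$, and we find the dimension-free query complexity up to a factor $\epsilon^{o(1)}$. It is $r^H\epsilon^{-2}$ while $H$ is below a constant multiple of $\log(1/\epsilon)$, and it saturates at $\epsilon^{-1-1/\alpha}$ for an explicit $\alpha$ of order $L^{-1/2}$. Normalized gradient ascent attains these rates. The lower bound holds for all randomized algorithms, even with local access to the exact optimal policy and exact critics.

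## 1 Introduction

A co-design problem asks for the design $\theta$ of a system whose operation is left to a policy with its own reward. Anand, Shen, Deisenroth and Gros (2026) approach it by gradient ascent. They differentiate an $H$-step rollout and add the response of the optimal policy by implicit differentiation. In the absence of bias, their Theorem 1 yields an $\epsilon$-stationary design after $O(L_J\epsilon^{-2})$ exact or $O(L_J\epsilon^{-4})$ noisy gradients, where $L_J$ is a Lipschitz constant of the design gradient. They note that their constants depend on $H$, and so they keep $H$ fixed. We ask whether a better analysis, or a different algorithm, can remove this dependence.

In this work, we exclude nonlinear dynamics and degenerate inner problems. The action is the next state, and each one-step policy reward is smooth and strongly concave. Strong concavity bounds the discounted second moments of trajectory sensitivities uniformly in $H$. When the two objectives differ, however, the curvature of the design objective involves a product of three sensitivities. Third moments can grow exponentially along rare runs of the noise. We compute their exact worst-case growth rate and show that no algorithm avoids its cost.

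Our contributions, for this class, are: (i) we find the threshold in $L$ above which $L_J$ can grow exponentially in $H$, and the exact base; (ii) above the threshold, we show that every bounded function whose gradient is Hölder of order greater than $\alpha$ is, up to scale, an infinite-horizon design objective; (iii) we determine the exponent of the dimension-free query complexity for every scaling of $H$ with $\log(1/\epsilon)$, for exact and for noisy gradients; and (iv) we conclude that no algorithm has query complexity polynomial in $H$, $L$ and $1/\epsilon$.

## 2 Related Work

Bilevel complexity theory usually assumes that the whole inner objective has a Lipschitz Hessian. The condition number then multiplies a fixed power of the accuracy: $\epsilon^{-2}$ with exact gradients (Chen, Ji and Zhang, 2026) and $\epsilon^{-6}$ with stochastic first-order oracles (Gu, Wu and Yang, 2026). We impose smoothness on the one-step rewards instead, and the condition number then determines the power.

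Exploding pathwise gradients are documented by Parmas et al. (2018) and Metz et al. (2021). Wang, Herbert and Gao (2023) bound the Hölder exponent of a policy's return by comparing its Lyapunov exponent with the discount. Closest to our regularity results is work on concave dynamic programming. Santos (1991) proved that interior optimal paths are continuously differentiable in the initial state, and Araujo (1991) showed that the policy need not be twice differentiable. Boldrin and Montrucchio (1986) realized prescribed maps as optimal policies for small discount factors. These works do not give the threshold, the exponents or the query bounds proved here.

We borrow several ideas. Our moment estimate is an analogue of the higher integrability theorem of Meyers (1963), and its extremal example resembles the staircase laminates used by Astala, Faraco and Székelyhidi (2008). The lower bound uses the zero-chains and random rotations of Carmon et al. (2020) and the random masking of Arjevani et al. (2023). Our chain must split into pieces of small amplitude, one per scale, so we build a self-similar one in the spirit of Whitney (1935). The analysis of gradient methods under Hölder smoothness is standard (Yashtini, 2016). Zhou and Suzuki (2026) study lower bounds for Hölder classes in one dimension.

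## 3 Background

A discounted Markov decision process depends on a design $\theta\in\mathbb R^d$. The policy maximizes the expected discounted sum of a reward $R^\pi$. The design is scored along the resulting optimal trajectory by

$$J(\theta)=\mathbb E\sum_{t\ge0}\gamma^tR^{\mathrm D}(s_t,a_t,\theta)-\rho(\theta),$$

where $\rho\ge0$ is a design cost. A design is *$\epsilon$-stationary* if $|\nabla J(\theta)|\le\epsilon$. Anand et al. (2026) split $\nabla J$ into a direct effect, computed with the policy held fixed, and a policy-sensitivity effect. The latter vanishes when $R^{\mathrm D}=R^\pi$.

Throughout, $|\cdot|$ is the Euclidean norm, and $\|D^jF\|$ is the supremum of the operator norm of the $j$-th derivative of $F$.

## 4 Horizon Dependence of Co-design

We define the problem class in Section 4.1 and its growth rates in Section 4.2. Section 4.3 describes the design objectives that can occur, and Section 4.4 gives the complexity.

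### 4.1 Strongly Concave Co-design Problem

Fix $\gamma\in(0,1)$, $L>1$, $K\ge2L+2$ and a mismatch level $\Lambda\in[0,1]$.

**Assumption 1 (Problem class).** A mode $\xi_t$ follows an exogenous Markov chain on a countable set. The policy observes $(s_t,\xi_t)$ and chooses $a_t$. The dynamics are $s_{t+1}=a_t$, with $s_0=0$. Writing $z=(s,a)$, the rewards are

$$R^\pi=-c_\xi(z,\theta),\qquad R^{\mathrm D}=R^\pi+m_\xi(z,\theta).$$

The following conditions hold for every mode.

- (a) *Curvature.* $I\preceq\nabla_z^2c_\xi\preceq LI$.
- (b) *Smoothness.* The Hessian of $c_\xi$ in $(z,\theta)$ is bounded by $K$ and is $K$-Lipschitz. At the origin, $|c_\xi|,|\nabla c_\xi|\le K$.
- (c) *Mismatch.* $|m_\xi(0)|\le\Lambda$, and $\nabla m_\xi$ is bounded by $\Lambda$ and is $\Lambda$-Lipschitz.
- (d) *Design cost and gap.* $\nabla\rho$ is $K$-Lipschitz, and $\sup J-J(0)\le K$.

Policies are unrestricted, so strong convexity gives a unique optimal trajectory. A problem has *horizon $H$* if at all times $t\ge H$ the mode is an idle mode $\dagger$, with $c_\dagger=|z|^2/2$ and $m_\dagger=0$. This is an $H$-step objective with terminal critic $-|s|^2/2$. The case $H=\infty$ imposes no restriction.

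**Queries.** An algorithm knows the dimensions, the Markov chain and $\rho$. A query is a point $(s,a,\xi,\theta)$. The answer consists of the germs, at that point, of both rewards, the optimal policy, both exact critics and $J$, as functions of all their continuous arguments. It therefore includes every derivative that exists, among them the exact policy and critic sensitivities.

Let $\mathsf Q(\epsilon,H)$ be the least number of queries with which a randomized algorithm outputs an $\epsilon$-stationary design with probability at least $2/3$, on every problem of horizon $H$ in every dimension.

### 4.2 Growth Rate of the Sensitivities

For $q\in[0,1]$ and $\ell\in[1,L]$, define

$$P=1+q(\ell-1),\qquad g=\sqrt{\frac{(\ell-1)(L-\ell)}{(1+\gamma P)(L+\gamma P)}},\qquad r(p)=\max_{q,\ell}\ \gamma q\,g^p. \tag{1}$$

In the extremal problem, the optimal policy multiplies the state by $g$ with probability $q$ and otherwise resets it to zero. Its discounted $p$-th moment is multiplied by $\gamma qg^p$ at each step.

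**Lemma 1 (Growth rates).**

1. The function $\log r$ is convex, and $r(2)<1$. Hence there is $\alpha\in(0,\infty]$ such that $r(p)<1$ for $2\le p<2+\alpha$ and $r(p)>1$ for $p>2+\alpha$.
2. For $p>2$, the maximizer in (1) is unique. It satisfies $q>0$, $1<\ell<L$ and $(\log r)'(p)=\log g$.
3. The rate $r(3)$ is strictly increasing in $L$. It is at most $\frac18\sqrt{L/(1+\gamma)}$, and is asymptotic to this bound as $L\to\infty$.
4. For fixed $\gamma$, $\alpha=\Theta(L^{-1/2})$ as $L\to\infty$.

The proof is in Appendix A.1. Let $L_c$ be the value of $L$ at which $r(3)$ crosses one. Thus $L>L_c$ means $r(3)>1$, or equivalently $\alpha<1$.

### 4.3 Regularity of the Design Objective

**Proposition 1 (Modulus of the design gradient).** Under Assumption 1, $J$ is differentiable. There is $C=C(\gamma,L,K)$ such that, for horizon $H$ and every $p\in(2,3]$,

$$|\nabla J(\theta+\Delta)-\nabla J(\theta)|\le C|\Delta|+C\Lambda\,\Sigma_p^p\,|\Delta|^{p-2},\qquad \Sigma_p=\sum_{0\le i<H}r(p)^{i/p}. \tag{2}$$

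The second term is absent when $\Lambda=0$.

The proof is in Appendices A.2 and A.3. All our lower bounds use the following construction.

**Lemma 2 (Amplifier).** Fix $q\in(0,1]$ and $\ell\in(1,L)$. There are dimension-independent constants $\eta_0,C>0$ with the following property. Let $n\ge0$, $0<\mu\le g^{-n}$ and $0<\eta\le\eta_0$. Let $F:\mathbb R^d\to\mathbb R$ be smooth, with

$$\|D^jF\|\le\eta\,(\gamma qg^3)^n\mu^{2-j},\qquad j=0,1,2,3. \tag{3}$$

Then there is a problem of horizon $n+2$ satisfying Assumption 1(a)–(b), with a Markov chain independent of $F$, such that:

1. The last coordinate of the first optimal action equals $F(\theta)$.
2. The optimal cost is zero, and $\partial_\theta c=0$ along the optimal trajectory.
3. At any query, the germs of the cost, the optimal policy and the optimal cost-to-go depend on $F$ only through its restriction to a ball of radius $C\eta\mu$. The center of this ball is determined by the query and does not depend on $F$.

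The proof is in Appendix B.1. Amplifiers can be mixed. Let the initial mode select an amplifier for $F^{(k)}$ with probability $w_k$. Let $m$ be $\Lambda$ times the last action coordinate at time zero, and zero afterwards. Then

$$J=\Lambda\sum_kw_kF^{(k)}-\rho. \tag{4}$$

By item 2, the gradient of the sum in (4) is entirely a policy-sensitivity effect.

**Corollary 1 (Sharp threshold).** Let $L_J(H)$ be the supremum of the Lipschitz constant of $\nabla J$ over problems of finite horizon $H\ge2$. If $\Lambda=0$ or $L<L_c$, then $L_J(H)=O(1)$. If $\Lambda>0$ and $L>L_c$, then $L_J(H)=\Theta(r(3)^H)$.

*Proof.* The upper bounds are (2) with $p=3$. For the lower bound, take the maximizer of $r(3)$, which has $g>1$. Apply Lemma 2 with $d=1$, $n=H-2$, $\mu=g^{-n}$ and $F(\theta)=\eta\, r(3)^n\mu^2\sin(\theta/\mu)$, and set $\rho=0$. Then $|F|\le\eta$, so Assumption 1(d) holds for small $\eta$, and $\|J''\|=\Lambda\eta\, r(3)^n$. ∎

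For $L>L_c$ and $H=\infty$, Proposition 1 makes $\nabla J$ locally Hölder of every order below $\alpha$. Conversely, everything bounded and slightly smoother occurs.

**Proposition 2 (Universality).** Let $\Lambda>0$, $L>L_c$ and $\alpha<\beta\le1$. Let $F:\mathbb R^d\to\mathbb R$ be bounded, with a $\beta$-Hölder gradient. Then a positive multiple of $F$ is the design objective of an infinite-horizon problem satisfying Assumption 1. In this problem, the design cost, the optimal policy return and the direct effect all vanish identically.

The proof is in Appendix B.2.

### 4.4 Query Complexity

For $\tau\in[0,\infty]$, with $\log^+=\max(\log,0)$ and $\infty\cdot0=0$, define

$$\mathcal E(\tau)=1+\inf_{2<p\le3}\frac{1+\tau\log^+r(p)}{p-2}. \tag{5}$$

**Theorem 1 (Complexity of co-design).** Fix the parameters of Assumption 1, with $\Lambda>0$. Let $H=H(\epsilon)\in\{2,3,\dots,\infty\}$ satisfy $H/\log(1/\epsilon)\to\tau$ as $\epsilon\to0$. Then

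$$\mathsf Q(\epsilon,H)=\epsilon^{-\mathcal E(\tau)+o(1)}.$$

Normalized gradient ascent attains this bound. If instead $\Lambda=0$, then $\mathsf Q(\epsilon,H)=O(\epsilon^{-2})$ uniformly in $H$.

The proof is in Appendix C. For $L\le L_c$, the exponent is $2$ at every horizon.

**Corollary 2 (Short and long horizons).** Let $\Lambda>0$ and $L>L_c$. Put $\tau_0=1/\log(1/(\gamma qg^2))$, evaluated at the maximizer of $r(3)$. Then

$$\mathsf Q=r(3)^H\epsilon^{-2+o(1)}\quad\text{if }\tau\le\tau_0,\qquad\qquad \mathsf Q=\epsilon^{-1-1/\alpha+o(1)}\quad\text{if }\tau=\infty.$$

For fixed $\gamma$ and $\Lambda$, no polynomial in $H$, $L$, $K$ and $1/\epsilon$ bounds $\mathsf Q$.

*Proof.* Use $r(p)\ge\gamma qg^p$ at that maximizer. For $\tau\le\tau_0$ and $2<p\le3$,

$$1+\tau\log^+r(p)\ge1-\tau/\tau_0+\tau(p-2)\log g\ge(p-2)(1+\tau\log r(3)).$$

So $p=3$ is optimal in (5). For $\tau=\infty$, the optimum is $p=2+\alpha$. For the last claim, take $K=2L+2$ and $H=\lceil\log^2(1/\epsilon)\rceil$, and use $1/\alpha=\Theta(\sqrt L)$. ∎

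**Corollary 3 (Noisy gradients).** In the setting of Theorem 1 with $\Lambda>0$, suppose that a query returns only an unbiased estimate of $\nabla J$ with variance at most a fixed $\sigma^2>0$. Then the worst-case complexity is $\epsilon^{-\mathcal E(\tau)-2+o(1)}$.

The proof is in Appendix C.5.

## 5 Numerical Example

Take $\gamma=0.99$, the discount used by Anand et al. (2026). Lemma 1 gives $L_c>127$. Substituting particular pairs into (1) gives the following bounds.

| $L$ | $(q,\ell)$ | $g^2$ | $\gamma qg^2$ | $\gamma qg^3$ | Consequence |
|---|---|---|---|---|---|
| $145$ | $(0.1,\ 37)$ | 4.681 | 0.463 | 1.003 | $L_c<145$ |
| $10^4$ | $(0.0016,\ 2501)$ | 314.9 | 0.499 | 8.853 | $r(3)>8.8$ |
| $10^4$ | $(0.1,\ 401)$ | 9.195 | 0.910 | 2.760 | $\alpha<0.085$ |

At $L=10^4$, the long-horizon exponent exceeds $12$ for every fixed mismatch, whereas matched objectives need only $O(\epsilon^{-2})$ queries.

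Random modes are what make the construction work at moderate $L$. With $q=1$, the condition $g>1$ forces $\ell>2/(1-\gamma)$ and $\ell<(1-\gamma)L$, and hence $L>20{,}000$.

## 6 Discussion

These results show how far the guarantee of Anand et al. (2026) can be improved on our class. Below the threshold, its smoothness constant can be made independent of the horizon. Above the threshold, the bound $L_J\epsilon^{-4}$ with $L_J\asymp r(3)^H$ is optimal at short horizons, up to $\epsilon^{o(1)}$. At long horizons it improves to $\epsilon^{-3-1/\alpha+o(1)}$, and no further.

The obstruction is separate from the three bias terms in their theorem. Our queries already supply exact inner solutions, exact policy sensitivities and exact critic sensitivities. Short rollouts closed by exact critics do not help either, since they leave $J$ unchanged.

### 6.1 Limitations

The query bounds are tight only up to $\epsilon^{o(1)}$. They detect the factor $r(3)^H$ when $H$ is of order $\log(1/\epsilon)$, but not at fixed $H$. Corollary 1 has no such loss. The hard problems have a dimension that grows with $1/\epsilon$, and we do not claim that typical inventory networks behave like them. We do not settle regularity at the endpoint order $\alpha$. The upper bounds use full actuation, unrestricted policies and unconstrained designs, and they count a gradient as one query regardless of its cost.

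## 7 Conclusion

For smooth, strongly concave, fully actuated co-design, one explicit function $r(p)$ governs the effect of the horizon. It determines when the design gradient is uniformly Lipschitz, how rough it can otherwise be, and the exponent of the dimension-free query complexity. Finding the corresponding rates for underactuated systems remains open.

## References

- A. S. Anand, X. Shen, M. P. Deisenroth and S. Gros. Gradient-based co-design of systems and reinforcement learning policies with differentiable simulators. arXiv:2611.19329, 2026.
- A. Araujo. The once but not twice differentiability of the policy function. *Econometrica* 59, 1991.
- Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro and B. Woodworth. Lower bounds for non-convex stochastic optimization. *Math. Program.* 199, 2023.
- K. Astala, D. Faraco and L. Székelyhidi. Convex integration and the $L^p$ theory of elliptic equations. *Ann. Sc. Norm. Super. Pisa* 7, 2008.
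- M. Boldrin and L. Montrucchio. On the indeterminacy of capital accumulation paths. *J. Econ. Theory* 40, 1986.
- Y. Carmon, J. Duchi, O. Hinder and A. Sidford. Lower bounds for finding stationary points I. *Math. Program.* 184, 2020.
- L. Chen, K. Ji and J. Zhang. On the condition number dependency in bilevel optimization. arXiv:2511.22331, version of August 2026.
- Z. Gu, Q. Wu and J. Yang. An $\Omega(\kappa_y^8\epsilon^{-6})$ lower bound for stochastic NC-SC bilevel optimization with first-order oracles. arXiv:2609.21905, 2026.
- L. Metz, C. D. Freeman, S. Schoenholz and T. Kachman. Gradients are not all you need. arXiv:2111.05803, 2021.
- N. Meyers. An $L^p$-estimate for the gradient of solutions of second order elliptic divergence equations. *Ann. Sc. Norm. Super. Pisa* 17, 1963.
- P. Parmas, C. Rasmussen, J. Peters and K. Doya. PIPPS: Flexible model-based policy search robust to the curse of chaos. *ICML*, 2018.
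- M. Santos. Smoothness of the policy function in discrete time economic models. *Econometrica* 59, 1991.
- T. Wang, S. Herbert and S. Gao. Fractal landscapes in policy optimization. *NeurIPS*, 2023.
- H. Whitney. A function not constant on a connected set of critical points. *Duke Math. J.* 1, 1935.
- M. Yashtini. On the global convergence rate of the gradient descent method for functions with Hölder continuous gradients. *Optim. Lett.* 10, 2016.
- H. Zhou and T. Suzuki. On the complexity of finding stationary points of $p$-th order Hölder smooth functions in one dimension. arXiv:2610.16295, 2026.

## A Derivations for the Regularity Bound

### A.1 Proof of Lemma 1

Put $u=\gamma P\le L$. Since $\gamma q(\ell-1)=u-\gamma$,

$$\gamma qg^2=\frac{u-\gamma}{1+u}\cdot\frac{L-\ell}{L+u}\le\frac{u}{1+u}. \tag{6}$$

*Item 1.* By (6), $r(2)\le L/(1+L)$. The function $\log r$ is a supremum of affine functions of $p$, so it is convex.

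*Item 2.* The maximum is positive, so $q>0$ and $1<\ell<L$. Use the variables $x=\log(P-1)$ and $y=\log(\ell-1)$, on the convex domain $x\le y<\log(L-1)$. Then $\log q=x-y$, and

$$2\log g=y+\log(L-1-e^y)-\log(1+\gamma+\gamma e^x)-\log(L+\gamma+\gamma e^x)$$

is strictly concave. The maximizer is therefore unique, and Danskin's theorem gives the derivative.

*Item 3.* For fixed $(q,\ell)$ with $1<\ell<L$, the gain $g$ is strictly increasing in $L$. Moreover,

$$\gamma qg^3=\frac{u-\gamma}{(1+u)^{3/2}}\cdot\frac{(\ell-1)^{1/2}(L-\ell)^{3/2}}{(L+u)^{3/2}}\le\frac{2}{3\sqrt{3(1+\gamma)}}\cdot\frac{3\sqrt3}{16}\sqrt L.$$

The choice $u=2+3\gamma$, $\ell=1+(L-1)/4$ is feasible for large $L$ and gives asymptotic equality.

*Item 4.* The number $\alpha$ is the infimum of $\log(1/(\gamma qg^2))/\log g$ over pairs with $q>0$ and $g>1$. Put $w=(\ell-1)/(1+u)\ge g^2$. By (6) and $\log x\ge1-1/x$,

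$$\log\frac1{\gamma qg^2}\ge\frac{1+\gamma}{1+u}+\frac{(1+u)(1+w)}{2L}\ge\sqrt{2w/L}.$$

Since $\log g\le\sqrt w$, we get $\alpha\ge\sqrt{2/L}$. Conversely, take $q=1/4$ and $\ell=1+\sqrt L$. Then $g^2\to4/\gamma$, and (6) gives $\gamma qg^2=1-O(L^{-1/2})$. ∎

### A.2 Moments of Linearized Trajectories

Let $\mathcal F_t$ be generated by $\xi_0,\dots,\xi_t$, and let $\mathbb E_t$ be the corresponding conditional expectation. Write

$$\|Z\|_p^p=\mathbb E\sum_t\gamma^t|Z_t|^p,\qquad\langle Z,Z'\rangle_\gamma=\mathbb E\sum_t\gamma^t\langle Z_t,Z'_t\rangle.$$

Let $\mathcal Z$ be the Hilbert space of sequences $Z_t=(S_t,S_{t+1})$ such that $S_0=0$, each $S_{t+1}$ is $\mathcal F_t$-measurable, and $\|Z\|_2<\infty$. Fix $p\in(2,3]$ and adapted symmetric matrices $M_t$ with $I\preceq M_t\preceq LI$.

**Lemma 3 (Homogeneous problem).** Let $j\ge1$, and let $S_j$ be bounded and $\mathcal F_{j-1}$-measurable. Suppose its continuation minimizes $\mathbb E\sum_{t\ge j}\gamma^t\langle Z_t,M_tZ_t\rangle$. Then, for $t\ge j$,

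$$\gamma^{t-j}\,\mathbb E|S_t|^p\le L^p\,r(p)^{t-j}\,\mathbb E|S_j|^p.$$

*Proof.* Write $M_tZ_t=(X_t,-\gamma Y_{t+1})$. The first-order condition is $Y_t=\mathbb E_{t-1}X_t$ for $t>j$. Define $Y_j$ by the same formula. Telescoping, with square summability removing the boundary term, gives

$$\langle S_t,Y_t\rangle=\mathbb E_{t-1}\sum_{i\ge t}\gamma^{i-t}\langle Z_i,M_iZ_i\rangle.$$

This is at least $|S_t|^2$. It is at most $L|S_t|^2$, by comparison with the zero continuation. Define

$$P_t=\frac{\langle S_t,Y_t\rangle}{|S_t|^2}\in[1,L],\qquad\ell_t=\frac{\langle S_t,X_t\rangle}{|S_t|^2},$$

so that $\mathbb E_{t-1}\ell_t=P_t$. If $S_t=0$, the continuation vanishes and we set $P_t=\ell_t=1$.

The matrix $(M_t-I)(LI-M_t)$ is positive semidefinite. Evaluating its quadratic form at $Z_t$ gives

$$\langle S_{t+1}+\gamma Y_{t+1},\,LS_{t+1}+\gamma Y_{t+1}\rangle\le\langle X_t-S_t,\,LS_t-X_t\rangle.$$

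Expand both sides, and use $|Y_{t+1}|\ge P_{t+1}|S_{t+1}|$ and $|X_t|\ge|\ell_t||S_t|$. This yields

$$(1+\gamma P_{t+1})(L+\gamma P_{t+1})|S_{t+1}|^2\le(\ell_t-1)(L-\ell_t)|S_t|^2. \tag{7}$$

In particular, $\ell_t\in[1,L]$.

Put $N(\ell)=((\ell-1)(L-\ell))^{p/2}$ and $D(P)=((1+\gamma P)(L+\gamma P))^{p/2}$. We claim that every random $\ell\in[1,L]$ with mean $P$ satisfies

$$\gamma\,\mathbb EN(\ell)\le r(p)D(P). \tag{8}$$

Write $x=(\ell-1)/(L-1)$. The ratio $N(\ell)/(\ell-1)$ is largest at the point $\ell_0$ corresponding to $x_0=(p-2)/(2p-2)$. The sign of $N''$ is that of $(p/2-1)(1-2x)^2-2x(1-x)$. This expression equals $-x_0$ at $x_0$ and decreases on $[0,1/2]$. So $N$ is concave on $[\ell_0,\ell_1]$, where $\ell_1=(L+1)/2$ maximizes $N$.

Let $\hat N$ be the chord of $N$ on $[1,\ell_0]$, equal to $N$ on $[\ell_0,\ell_1]$, and constant afterwards. The chord is tangent at $\ell_0$, so $\hat N$ is a concave majorant of $N$. Hence $\mathbb EN(\ell)\le\hat N(P)$. There are three cases.

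- If $P\le\ell_0$, then $\gamma\hat N(P)/D(P)$ equals $\gamma qg^p$ at the pair $\big((P-1)/(\ell_0-1),\ \ell_0\big)$.
- If $\ell_0\le P\le\ell_1$, it equals $\gamma qg^p$ at the pair $(1,P)$.
- If $P>\ell_1$, it is smaller than its value at $\ell_1$.

This proves (8). Combining (7) and (8),

$$\gamma\,\mathbb E_{t-1}\big[D(P_{t+1})|S_{t+1}|^p\big]\le r(p)\,D(P_t)|S_t|^p.$$

Iterate, and use $D(L)/D(1)\le L^p$. ∎

**Lemma 4 (Forced problem).** Let $b_t$ be adapted with $|b_t|\le1$. Suppose $M_t=I$ and $b_t=0$ for $t\ge H$. Let $Z\in\mathcal Z$ satisfy $\langle MZ-b,Z'\rangle_\gamma=0$ for all $Z'\in\mathcal Z$. Then $\|Z\|_2\le C$ and $\|Z\|_p\le C\Sigma_p$, where $C=C(\gamma,L)$.

*Proof.* Let $S^{(j)}$ minimize $\frac12\langle Z,MZ\rangle_\gamma-\langle b,Z\rangle_\gamma$ subject to $S_0=\dots=S_j=0$. Test its first-order condition with $\mathbf 1_AZ^{(j)}$ for $A\in\mathcal F_j$. By Cauchy–Schwarz,

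$$\mathbb E_j\sum_{t\ge j}\gamma^{t-j}|Z^{(j)}_t|^2\le\frac1{1-\gamma}.$$

The case $j=0$ bounds $\|Z\|_2$. For every $j$, it gives $|S^{(j)}_{j+1}|\le(1-\gamma)^{-1/2}$.

The difference $S^{(j)}-S^{(j+1)}$ vanishes up to time $j$ and after time $H$. It equals $S^{(j)}_{j+1}$ at time $j+1$, and from then on it solves the homogeneous problem. By Lemma 3,

$$\big(\gamma^t\,\mathbb E|S^{(j)}_t-S^{(j+1)}_t|^p\big)^{1/p}\le C\gamma^{j/p}\,r(p)^{(t-j-1)/p},\qquad j<t\le H.$$

Since $S_t=\sum_{j<t}(S_t^{(j)}-S_t^{(j+1)})$, summing over $j$ and $t$ proves the claim. ∎

### A.3 Proof of Proposition 1

The optimal trajectory $z(\theta)\in\mathcal Z$ satisfies $\langle\nabla_zc,Z'\rangle_\gamma=0$ for all $Z'\in\mathcal Z$. Put $Z=z(\theta+\Delta)-z(\theta)$. Let $M_t$ and $B_t$ be the derivatives of $\nabla_zc$ in $z$ and in $\theta$, evaluated at $(z_t(\theta),\theta)$. Let $\bar M_t$ and $\bar B_t$ be their averages along the segment to $(z_t(\theta+\Delta),\theta+\Delta)$.

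Subtracting the two first-order conditions gives $\langle\bar MZ+\bar B\Delta,Z'\rangle_\gamma=0$. Define the adjoint $v\in\mathcal Z$ by $\langle Mv-\nabla_zm,Z'\rangle_\gamma=0$ for all $Z'\in\mathcal Z$. Lemma 4 yields

$$\|Z\|_2\le C|\Delta|,\qquad\|Z\|_p\le C\Sigma_p|\Delta|,\qquad\|v\|_p\le C\Lambda\Sigma_p.$$

The rewards have Lipschitz gradients, and $\langle\nabla_zc,Z\rangle_\gamma=0$. Hence

$$J(\theta+\Delta)-J(\theta)=\Big\langle\mathbb E\sum_t\gamma^t\partial_\theta R^{\mathrm D}-\nabla\rho,\ \Delta\Big\rangle+\langle\nabla_zm,Z\rangle_\gamma+O(|\Delta|^2).$$

The middle term equals

$$\langle v,MZ\rangle_\gamma=-\langle v,B\Delta\rangle_\gamma+\langle v,e\rangle_\gamma,\qquad e=(M-\bar M)Z+(B-\bar B)\Delta.$$

Put $w_t=|Z_t|+|\Delta|$. Assumption 1(b) gives $|e_t|\le C\min(1,w_t)\,w_t\le Cw_t^{p-1}$. By Hölder's inequality,

$$|\langle v,e\rangle_\gamma|\le C\|v\|_p\|w\|_p^{p-1}\le C\Lambda\Sigma_p^p|\Delta|^{p-1}.$$

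Choosing $p<2+\alpha$ makes $\Sigma_p$ finite, so $J$ is differentiable. For every $p\in(2,3]$ we have shown

$$|J(\theta+\Delta)-J(\theta)-\langle\nabla J(\theta),\Delta\rangle|\le C|\Delta|^2+C\Lambda\Sigma_p^p|\Delta|^{p-1}. \tag{9}$$

Put $\theta'=\theta+\Delta$, and let $|\Delta'|=|\Delta|$. Apply (9) to the pairs $(\theta,\theta')$, $(\theta,\theta'+\Delta')$ and $(\theta',\theta'+\Delta')$. Together they bound $\langle\nabla J(\theta')-\nabla J(\theta),\Delta'\rangle$ by six times the right side of (9). Maximizing over $\Delta'$ gives (2). ∎

## B Construction of Prescribed Design Objectives

### B.1 Proof of Lemma 2

**Modes and costs.** The state is $s=(x,y)\in\mathbb R^d\times\mathbb R$, and we write $\bar\theta=(\theta,0)$. The chain starts in mode $0$. From a mode $t<n$, it moves to $t+1$ with probability $q$ and to $\dagger$ otherwise. From mode $n$ it moves to $n+1$, and then to $\dagger$, where it stays.

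Put $u=\gamma P$ and $\omega_0=1+u$. For $t\ge1$, put $\omega_t=(1+u)(L+u)/(\ell+u)\ge\omega_0$. The costs are

$$
\begin{aligned}
c_0&=\tfrac12|s|^2+\tfrac{\omega_0}2|a-\bar\theta|^2-\tfrac u2|a|^2,\\
c_t&=\tfrac\ell2|s|^2+\tfrac{\omega_t}2|a-gs|^2-\tfrac u2|a|^2\qquad(1\le t\le n),\\
c_{n+1}&=\tfrac P2(|s|^2+|a|^2)+W(s).
\end{aligned}
$$

To define $W$, fix a smooth odd function $\psi$ with $0\le\psi'\le1$, $\psi(y)=y$ on $[-2,2]$, and $\psi'=0$ outside $[-3,3]$. Put

$$\lambda=g^n\mu\le1,\qquad f(x)=\frac{\omega_0F(g^{-n}x)}{\gamma(\gamma qg)^n},\qquad\Omega=\gamma\sum_{t=0}^n\frac{(\gamma qg^2)^{n-t}}{\omega_t}.$$

By (6), $\gamma qg^2\le1-1/\omega_0$, so $\Omega\le1$. Finally, set

$$W(x,y)=-\lambda\psi(y/\lambda)f(x)+\tfrac\Omega2f(x)^2.$$

**Curvature and smoothness.** The $z$-Hessian of $c_0$ is $I$, and its full Hessian has norm at most $2\omega_0\le K$. For $1\le t\le n$, the Hessian of $c_t$ consists of copies of

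$$M=\begin{pmatrix}\ell+\omega_tg^2&-\omega_tg\\-\omega_tg&\omega_t-u\end{pmatrix}.$$

Definition (1) gives $\omega_t(1+g^2)=L+1+u-\ell$, so $\operatorname{tr}M=L+1$. It also gives

$$\det(M-I)=\omega_t(\ell-1-\omega_0g^2)-(\ell-1)\omega_0=0.$$

Thus $M$ has eigenvalues $1$ and $L$.

By (3), $\|D^jf\|\le C\eta\lambda^{2-j}$, and therefore $\|D^jW\|\le C\eta\lambda^{3-j}$ for $j\le3$. Since $1<P<L$, the cost $c_{n+1}$ satisfies Assumption 1(a)–(b) when $\eta_0$ is small.

**Optimal trajectory.** The optimal action is zero in modes $n+1$ and $\dagger$. Let $s_{t+1}$ denote the action in mode $t\le n$. Put $e_0=s_1-\bar\theta$ and $e_t=s_{t+1}-gs_t$. Because $q\ell+1-q=P$, the separate terms in $|s_t|^2$ cancel between consecutive steps. The expected cost is

$$\frac12\sum_{t=0}^n\omega_t(\gamma q)^t|e_t|^2+\gamma(\gamma q)^nW(s_{n+1}),\qquad s_{n+1}=g^n\bar\theta+\sum_{t=0}^ng^{n-t}e_t. \tag{10}$$

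The problem is strongly convex, so its minimizer is characterized by

$$e_t=-\frac{\gamma(\gamma qg)^{n-t}}{\omega_t}\nabla W(s_{n+1}),\qquad s_{n+1}=g^n\bar\theta-\Omega\nabla W(s_{n+1}). \tag{11}$$

Write $f_*=f(g^n\theta)$. For small $\eta_0$ we have $|\Omega f_*|\le\lambda$. At the point $(g^n\theta,\Omega f_*)$ we then have $\nabla W=(0,-f_*)$, so this point solves (11). It follows that $s_1=(\theta,F(\theta))$, which proves item 1.

The two terms of (10) equal $\pm\frac12\gamma(\gamma q)^n\Omega f_*^2$ and cancel. Only $c_0$ depends on $\theta$, and $\partial_\theta c_0=0$ at this action. This proves item 2.

**Locality.** Start from any state $s$ in a mode $t\le n+1$. The same calculation gives

$$s_{n+1}=\bar s-\Omega'\nabla W(s_{n+1}),\qquad0\le\Omega'\le1,$$

where $\bar s=g^n\bar\theta$ if $t=0$, and $\bar s=g^{n+1-t}s$ otherwise. Hence $|s_{n+1}-\bar s|\le\|DW\|\le C\eta\lambda$.

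Write $\bar s=(\bar x,\bar y)$. Suppose two admissible functions $F$ agree on the ball of radius $2C\eta\mu$ about $g^{-n}\bar x$. For all nearby queries, the solution for one satisfies the first-order conditions for the other. The policies and costs-to-go therefore have the same germs. The only one-step cost involving $F$ is $c_{n+1}$, and in that mode $\bar s=s$. Nothing depends on $F$ in mode $\dagger$. This proves item 3. ∎

### B.2 Proof of Proposition 2

Take the maximizer of $r(2+\alpha)=1$. Then $g>1$ and $\gamma qg^3=g^{1-\alpha}$. Let $\varphi_n$ be an even, smooth, compactly supported mollifier, rescaled to width $g^{-n}$. Put $F_0=F*\varphi_0$ and $F_n=F*(\varphi_n-\varphi_{n-1})$, so that $F=\sum_nF_n$.

For $n\ge1$, convolution with $\varphi_n-\varphi_{n-1}$, or with any of its derivatives, annihilates affine functions. Subtracting the first-order Taylor polynomial of $F$ therefore gives

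$$\|D^jF_n\|\le C_F\,g^{-n(1+\beta-j)},\qquad j\le3.$$

For $n=0$, the same bound follows from the boundedness of $F$.

Choose probabilities $w_n\propto g^{-n(\beta-\alpha)}$. For a small constant $\varsigma>0$, every function $F^{(n)}=\varsigma F_n/(\Lambda w_n)$ satisfies (3) with $\mu=g^{-n}$. Equation (4) with $\rho=0$ gives $J=\varsigma F$. Decreasing $\varsigma$ ensures Assumption 1(d). The remaining claims follow from item 2 of Lemma 2. ∎

## C Complexity Analysis

### C.1 Upper Bound

Fix $p\in(2,3]$ with $\Sigma_p<\infty$. Choose a step length $\mu$ equal to a sufficiently small constant times $(\epsilon/\Sigma_p^p)^{1/(p-2)}$. The right side of (9) is then at most $\epsilon\mu/2$ when $|\Delta|=\mu$. While $|\nabla J|>\epsilon$, a step of length $\mu$ along the gradient gains at least $\epsilon\mu/2$. Starting from zero, Assumption 1(d) gives

$$\mathsf Q\le C_p\,\epsilon^{-1}(\Sigma_p^p/\epsilon)^{1/(p-2)}.$$

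If $r(p)\ne1$, then $\Sigma_p^p\le C_p\max(1,r(p))^H$. The value $p=2+\alpha$ is approached from below. Optimizing over $p$ gives the exponent (5). If $\Lambda=0$, a step length of order $\epsilon$ gives $O(\epsilon^{-2})$.

### C.2 A Multiscale Chain

Fix $\beta\in(0,1]$. Choose $\delta>0$ so small that $\delta^\beta\le1/8$ and $b=\lfloor\delta^{-(1+\beta)}/64\rfloor\ge2$. Besides $\psi$ from Appendix B.1, we use two smooth functions.

- The gate $\chi:\mathbb R\to[0,1]$ is even. It vanishes on $[-1,1]$, equals one outside $(-2,2)$, and has $|\chi'|\le2$.
- The ramp $\Gamma$ is odd, with $0\le\Gamma'\le1$. It vanishes on $[-\delta/2,\delta/2]$. Its derivative is one for $\delta\le|z|\le2$ and zero for $|z|\ge3$.

Define $G_h:\mathbb R^{b^h}\to\mathbb R$ recursively, starting from $G_0=\psi$. Split $x$ into $b$ consecutive blocks $x^1,\dots,x^b$ of equal length, and let $z_i$ be the last coordinate of $x^i$. Set

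$$G_h(x)=\sum_{i=1}^b\Gamma(z_i)+\delta^{1+\beta}\sum_{i=1}^b\Theta_i(z)\,G_{h-1}(x^i/\delta),\qquad\Theta_i=(1-\chi(z_i))\prod_{l<i}\chi(z_l). \tag{12}$$

Unrolling gives $G_h=\sum_{k=0}^h\delta^{k(1+\beta)}A_{h,k}$. Here $A_{0,0}=\psi$, and for $h\ge1$,

$$A_{h,0}=\sum_i\Gamma(z_i),\qquad A_{h,k}(x)=\sum_i\Theta_i(z)A_{h-1,k-1}(x^i/\delta)\quad(k\ge1).$$

**Lemma 5 (Properties of the chain).**

1. For $j\le3$, $\|D^jA_{h,k}\|\le C\delta^{-jk}$, with $C$ independent of $h$ and $k$.
2. If the last coordinate of $x$ lies in $(-2,2)$, there are a level $k\le h$ and a coordinate $j$ with $|x_j|\le2\delta^k$ and $\partial_jG_h(x)\ge\delta^{k\beta}/2$.
3. Suppose $|x_j|\le\delta^{k+1}/2$ for all $j\ge i$. Then $A_{h,k}(x)$ is unchanged when all coordinates $j>i$ are set to zero. If $k<h$, coordinate $i$ may be set to zero as well.

*Proof.* We use $\Theta_i\ge0$, $\sum_i\Theta_i\le1$, and $\sum_i|\partial_l\Theta_i|\le4$ for each $l$.

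*Item 1.* Put $a_j(k)=\sup_{h\ge k}\delta^{jk}\|D^jA_{h,k}\|$, which is finite at $k=0$. The Leibniz rule gives

$$a_j(k)\le a_j(k-1)+C_b\,\delta^k\sum_{l<j}a_l(k-1).$$

Since $\sum_k\delta^k<\infty$, induction on $j$ bounds each $a_j$ uniformly in $k$.

*Item 2.* By induction, $|G_h|\le4b$. Also by induction, every partial derivative of $G_h$ is at most $2$ in absolute value. Indeed, the first sum in (12) contributes at most $1$, and the second contributes at most $16b\delta^{1+\beta}+2\delta^\beta\le1/2$.

The claim holds for $h=0$. For $h\ge1$, let $i$ be the first block with $|z_i|<2$. If $|z_i|\ge\delta$, the derivative in $z_i$ is at least $1-1/2$, and we take $k=0$. Otherwise, as a function of $x^i$ alone, $G_h$ is locally a constant plus

$$\Gamma(z_i)+\delta^{1+\beta}G_{h-1}(x^i/\delta).$$

Apply the induction hypothesis to $x^i/\delta$, and use $\Gamma'\ge0$.

*Item 3.* We use induction on $k$. For $k=0$ and $h\ge1$, $\Gamma$ vanishes on all the affected coordinates. For $h=0$, there is nothing to prove. For $k\ge1$, let block $l$ contain coordinate $i$. The gates $\chi(z_l),\dots,\chi(z_b)$ vanish both before and after the change. So all weights $\Theta$ are unchanged, and those of later blocks are zero. Earlier blocks are untouched, and the induction hypothesis applies to $x^l/\delta$. ∎

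### C.3 Choice of the Amplifier

**Lemma 6 (Depth per scale).** Put $\beta=1/(\mathcal E(\tau)-1)\in(0,1]$. There are $q\in(0,1]$, $\ell\in(1,L)$ and a finite $\nu\ge0$ such that

$$\nu\log g\le1,\qquad\nu\le\tau\beta,\qquad\nu\log(\gamma qg^3)=1-\beta.$$

*Proof.* If $\beta=1$, take $\nu=0$ and any pair. Otherwise $r(3)>1$ and $\tau>0$, and the infimum in (5) is attained at some $p\in[2+\alpha,3]$. Take the maximizer of $r(p)$. It has $g>1$, because $r(p)\ge1>r(2)$. Set $\nu=\min\{\tau\beta,1/\log g\}$, and note that

$$\log(\gamma qg^3)=\log r(p)+(3-p)\log g.$$

For finite $\tau$, Lemma 1 shows that the derivative of $(1+\tau\log r(p))/(p-2)$ at the minimizer has the sign of $\tau\beta\log g-1$.

If this quantity is positive, or if $\tau=\infty$, then $p=2+\alpha$. In this case $r(p)=1$, $\beta=p-2$ and $\nu\log g=1$, which gives the identity.

Otherwise $\nu=\tau\beta$, so $\nu\log r(p)=p-2-\beta$. Moreover, either $p=3$ or $\nu\log g=1$. In both cases $\nu(3-p)\log g=3-p$, and the identity follows. ∎

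### C.4 Lower Bound

**The instance.** Take $\beta,q,\ell,\nu$ from Lemma 6. Fix $\delta$ as in Appendix C.2, and fix $\zeta\in(0,1)$. Constants below may depend on these choices, but not on $\epsilon$ or $d$. Put

$$h=\left\lfloor\frac{(1-\zeta)\log(1/\epsilon)}{\beta\log(1/\delta)}\right\rfloor,\qquad T=b^h.$$

Let $U=(u_1,\dots,u_T)$ be a uniformly random orthonormal frame in $\mathbb R^d$. For $R\ge1$, define

$$F_k(\theta)=\delta^{k(1+\beta)}\big(1-\chi(|\theta|/R)\big)A_{h,k}(U^\top\theta),\qquad0\le k\le h.$$

By Lemma 5, $\|D^jF_k\|\le C\delta^{k(1+\beta-j)}$ for $j\le3$, uniformly in $R$. So $\sum_kF_k$ and its gradient are bounded by a constant $C_1$. Fix $R=8(C_1+1)$.

For level $k$, take $\mu=\delta^k$ and $n_k=\lfloor\nu\log(1/\mu)\rfloor$. By Lemma 6, $\mu\le g^{-n_k}$, and $(\gamma qg^3)^{n_k}$ is at least a constant times $\mu^{\beta-1}$. Hence, for a small constant $\varsigma>0$, the function $\varsigma F_k/\Lambda$ satisfies (3). We take $\varsigma$ small enough that the radius in item 3 of Lemma 2 is at most $\delta^{k+1}/4$.

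Mix these $h+1$ amplifiers with equal probabilities, and add a quadratic design cost. By (4), we obtain

$$J(\theta)=\frac{\varsigma}{h+1}\Big(\sum_{k=0}^hF_k(\theta)-\frac{|\theta|^2}{16}\Big).$$

Assumption 1(d) holds for small $\varsigma$. The horizon is $n_h+2$, and $n_h\le(1-\zeta)(\nu/\beta)\log(1/\epsilon)$. Since $\nu/\beta\le\tau$ and $H\ge2$, the horizon is at most $H$ for small $\epsilon$.

**No early stationary point.** If $|\theta|\ge R$, the bracket has gradient norm at least one. Suppose $|\theta|<R$ and $|\langle u_T,\theta\rangle|<2$. By item 2 of Lemma 5, the derivative of the bracket along some $u_j$ is at least

$$\delta^{k\beta}/2-\delta^k/4\ge\delta^{h\beta}/4\ge\epsilon^{1-\zeta}/4.$$

Since $h=O(\log(1/\epsilon))$, in both cases $|\nabla J(\theta)|>\epsilon$ for small $\epsilon$.

**One direction per query.** By Lemma 2, the answer to a query is determined by the restrictions of each $F_k$ to balls of radius $\delta^{k+1}/4$ about at most two centers. One center is the queried design, and the other comes from item 3 of that lemma. The design critic needs no further information, since it is determined by the optimal policy and its cost-to-go. For a given query, neither center depends on $U$.

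Consider an algorithm making $N<T$ queries. Regard its output as a center with index $N+1$. In an auxiliary run, answer query $i$ using the construction with $U$ replaced by $U_i=(u_1,\dots,u_i,0,\dots,0)$. The derivative bounds still hold for this matrix, so the answers are well defined.

In this run, a center $w$ with index $i$ depends only on the algorithm's randomness and on $u_1,\dots,u_{i-1}$. Given these, each $u_j$ with $j\ge i$ is uniform on the unit sphere of a subspace of dimension at least $d-T$. Its conditional second moment satisfies $\mathbb E\langle u_j,w\rangle^2\le|w|^2/(d-T)$. For large $d$, Markov's inequality and a union bound give, with probability at least $3/4$,

$$|\langle u_j,w\rangle|\le\delta^{h+1}/4\quad\text{for every center $w$ of index $i$ with }|w|\le2R+1,\text{ and all }j\ge i. \tag{13}$$

On this event, the auxiliary answers are the true answers. Around a center of norm greater than $2R+1$, both versions of $F_k$ vanish. Around any other center, item 3 of Lemma 5 applies throughout the ball. The two runs therefore coincide, and by (13) the output is not $\epsilon$-stationary.

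Averaging over $U$, the algorithm succeeds with probability at most $1/4$ on some fixed instance. Hence $\mathsf Q\ge b^h$, and

$$\liminf_{\epsilon\to0}\frac{\log\mathsf Q}{\log(1/\epsilon)}\ge\frac{(1-\zeta)\log b}{\beta\log(1/\delta)}.$$

As $\zeta,\delta\to0$, the right side tends to $1+1/\beta=\mathcal E(\tau)$. Together with Appendix C.1, this proves Theorem 1. ∎

### C.5 Proof of Corollary 3

**Upper bound.** Use the step length $\mu$ of Appendix C.1, and average $\lceil\sigma^2/\epsilon^2\rceil$ estimates at each step. If the average has error $e$, the normalized step gains at least $\mu(|\nabla J|-2|e|-\epsilon/2)$, and $\mathbb E|e|\le\epsilon$. Over $\lceil K/(\epsilon\mu)\rceil$ steps, a uniformly chosen iterate therefore has $\mathbb E|\nabla J|\le4\epsilon$. It is $12\epsilon$-stationary with probability at least $2/3$. Rescaling $\epsilon$ gives the exponent $\mathcal E(\tau)+2$.

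**Lower bound.** Use the instance of Appendix C.4. In each gradient answer, multiply the finest term $\nabla F_h$ by $Y/\varpi$, where $Y$ is a fresh Bernoulli variable with mean $\varpi$. The estimate is unbiased. Since $\|DF_h\|\le C\delta^{h\beta}$, its variance is at most $\sigma^2$ for a choice of $\varpi$ of order $\delta^{2h\beta}$.

In the auxiliary run, answer from $U_i$, where $i$ counts the outcomes $Y=1$ up to and including the current query. When $Y=0$, the answer involves only levels $k<h$. By the last sentence of Lemma 5, these levels need no new direction. The argument of Appendix C.4 therefore applies whenever fewer than $T$ outcomes equal one.

With at most $T/(8\varpi)$ queries, this has probability at least $7/8$. The algorithm then succeeds with probability at most $1/8+1/4<2/3$. Finally, $1/\varpi=\epsilon^{-2(1-\zeta)+o(1)}$, so letting $\zeta,\delta\to0$ gives the exponent $\mathcal E(\tau)+2$. ∎
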